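# Compressed Sensing from Integer Test Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x\in\mathbf R^m$ have transform coefficients in the unit $\ell^p$ ball, $0<p\le1$. Donoho showed that $n$ nonadaptive linear measurements determine $x$ up to Euclidean error $O((\log(m)/n)^{1/p-1/2})$, that random measurements will do, and that $\ell^1$ minimization performs the reconstruction.

We give a short, self-contained proof. The measurement matrix has unit columns, and is asked only not to shrink integer vectors of small $\ell^1$ norm by more than half. There are few such vectors, so a random matrix complies. Every null vector, suitably scaled, is the mean of a short random walk on the integer lattice, and one variance computation bounds its Euclidean norm. One application of Hölder's inequality then bounds the reconstruction error for all $p$.

The argument needs no nets, singular value estimates, Gaussian process theory, or sorting of coordinates. It works for all $n<m$ and gives explicit constants and the sharp factor $\log(em/n)$. We also prove the matching lower bound.

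**Key Words and Phrases.** Compressed sensing. Gel'fand widths. Basis Pursuit. Maurey's empirical method. Lattice points. Random matrices.

# 1 Introduction

A compressed sensing matrix has to work for a continuum of signals, while an elementary probability estimate concerns one vector at a time. Much of the labor in existing proofs goes into closing that gap. *Is there a finite list of test vectors from which the whole theorem follows, with no approximation error to control?*

There is one: the integer points of an $\ell^1$ ball. This paper uses it to reprove the main theorem of Donoho's *Compressed Sensing* [4]. The error rates below are known, and our contribution is the proof. References are given for credit and comparison; none of the proofs relies on them.

## 1.1 Optimal Recovery Background

Throughout, $1\le n<m$, $0<p\le1$, and logarithms are natural. Fix an orthogonal $m\times m$ matrix $\Psi$. An object $x\in\mathbf R^m$ has coefficients $\theta=\Psi^Tx$, and the compressible objects form the class

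$$X_{p,m}(R)=\{x:\|\Psi^Tx\|_p\le R\}.$$

An *information operator* is a linear map $I_n:\mathbf R^m\to\mathbf R^n$, and an *algorithm* is any map $A_n:\mathbf R^n\to\mathbf R^m$. The minimax error over a class $X$ is

$$E_n(X)=\inf_{A_n,I_n}\ \sup_{x\in X}\|x-A_n(I_nx)\|_2 .$$

If each linear measurement may be chosen in the light of earlier answers, we write $E_n^{Adapt}(X)$ instead. Put

$$\mu=\min\Big\{1,\frac{\log(em/n)}{n}\Big\}.$$

## 1.2 The Main Theorem

**Theorem 1** *For all $n<m$, $0<p\le1$ and $R>0$,*

$$E_n(X_{p,m}(R))\le R\cdot(7000\,\mu)^{1/p-1/2}. \tag{1.1}$$

Theorem 1 of [4] is the bound $C_p(A,\gamma)\,R\,(n/\log m)^{1/2-1/p}$ along sequences $m\sim An^\gamma$, $\gamma>1$. It follows from (1.1), because $\mu\le\log(m)/n$ for $n\ge3$. We have not optimized the constant.

## 1.3 Geometry and Earlier Proofs

**Definition 1.1** *The width of an $n\times m$ matrix $\Phi$ is*

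$$w(\Phi)=\sup\{\|h\|_2/\|h\|_1:\ \Phi h=0,\ h\ne0\}.$$

Always $0<w(\Phi)\le1$. The infimum over $\Phi$ is the Gel'fand $n$-width of the $\ell^1$ ball, which has order $\sqrt\mu$ by the work of Kashin [9] and Garnaev and Gluskin [6]. The upper half of that estimate is the hard part of Theorem 1, so we must prove it.

Donoho's proof uses eigenvalue bounds, almost-spherical sections, and an iterative construction of dual vectors. Several shorter routes are known.

- *Restricted isometries* [1, 2, 17]; see also [5, Section 3]. One proves two-sided concentration, builds a net in each small coordinate subspace, and extends the estimate from the net to the subspace. A null vector is then cut into blocks of decreasing coordinates.

- *Random processes* [7, 16]. The deduction is brief, but it rests on a Gaussian comparison theorem or on empirical process inequalities. A mean-width computation is also needed.

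- *Grids.* Makovoz [15], [14, Chapter 14] tests a random matrix on grid points of the $\ell^1$ ball. He uses two-sided estimates and a separate argument for the rounding remainder. Vybíral [20] adapted the method to $p<1$.

- *Transfer from sparse vectors.* Oliveira [18, Lemma 5.1] and Lecué and Mendelson [11, Lemma 2.7] use Maurey's sampling method [19] to pass from a lower bound on all sparse vectors to one on general vectors. The bound on sparse vectors still concerns a continuum. They obtain it by PAC-Bayesian and Vapnik–Chervonenkis methods, respectively.

The last route is the closest to ours, and the computation in Section 2.2 is theirs, specialized to a null vector. The point added here is that the sample is an *integer* vector, so the uniform bound on sparse vectors is never needed. Section 7.2 gives further credits.

## 1.4 Results

Call $\Phi$ a *random sensing matrix* if its $m$ columns are independent and either all uniform on the sphere $\mathbf S^{n-1}$, as in [4], or all uniform on $\{\pm n^{-1/2}\}^n$. We measure $y=\Phi\Psi^Tx$ and reconstruct by Basis Pursuit:

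$$(L_1)\qquad \min_{x'}\|\Psi^Tx'\|_1\ \text{ subject to }\ \Phi\Psi^Tx'=y .$$

**Theorem 2** *With probability at least $1-e^{-n/32}$, a random sensing matrix has the following property. For every $x\in\mathbf R^m$, every solution $\hat x$ of $(L_1)$, and every $0<p\le1$,*

$$\|x-\hat x\|_2\le(7000\,\mu)^{1/p-1/2}\cdot\|\Psi^Tx\|_p .$$

**Theorem 3** *There is $c_p>0$, depending only on $p$, such that*

$$E_n(X_{p,m}(R))\ge E_n^{Adapt}(X_{p,m}(R))\ge c_p\cdot R\cdot\mu^{1/p-1/2}.$$

Thus random information with Basis Pursuit is optimal up to a factor depending only on $p$. This is the near-optimality conclusion of [4, Theorem 5] for the random matrices used there, now for all $n<m$.

## 1.5 Contents

Section 2 states our condition on $\Phi$ and shows that it controls the width. Section 3 passes from the width to Theorems 1 and 2. Section 4 proves Theorem 3, and Section 5 records extensions. Section 6 verifies the condition for random matrices. The whole proof of Theorems 1 and 2 lies in Sections 2, 3 and 6.

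# 2 Information

## 2.1 Condition Z

For an integer $k\ge0$, let

$$T_k=\{z\in\mathbf Z^m:\|z\|_1\le k\}.$$

We impose a single condition on $\Phi$.

**Z($k$)** The columns of $\Phi$ are unit vectors, and $\|z\|_2\le2\|\Phi z\|_2$ for all $z\in T_k$.

**Theorem 4** *With probability at least $1-e^{-n/32}$, a random sensing matrix obeys* Z($k$) *for*

$$k=\Big\lfloor\frac{n}{64\log(192\,m/n)}\Big\rfloor. \tag{2.1}$$

The proof, a union bound over $T_k$, is in Section 6.

## 2.2 Condition Z Controls the Width

**Theorem 5** *If $\Phi$ obeys* Z($k$) *with $k\ge1$, then $w(\Phi)\le2/\sqrt k$.*

**Proof.** Let $\Phi h=0$, scaled so that $\|h\|_1=k$. Take independent steps $Y_1,\dots,Y_k$, each equal to $\mathrm{sgn}(h_j)e_j$ with probability $|h_j|/k$, where $(e_j)$ is the standard basis. Their sum $z$ lies in $T_k$ and has mean $h$.

The images $\Phi Y_i$ are independent unit vectors with mean $\Phi h/k=0$, so $\mathbb E\|\Phi z\|_2^2=k$. Therefore

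$$\|h\|_2^2=\|\mathbb Ez\|_2^2\le\mathbb E\|z\|_2^2\le4\,\mathbb E\|\Phi z\|_2^2=4k=\frac4k\|h\|_1^2 .$$

QED

# 3 Basis Pursuit

## 3.1 The Width Controls the Error

**Theorem 6** *Let $w=w(\Phi)$. If $\Phi\hat\theta=\Phi\theta$ and $\|\hat\theta\|_1\le\|\theta\|_1$, then for all $0<p\le1$,*

$$\|\hat\theta-\theta\|_2\le(4w^2)^{1/p-1/2}\cdot\|\theta\|_p .$$

**Proof.** Put $h=\hat\theta-\theta$, and assume $h\ne0$. In each coordinate,

$$|\hat\theta_j|\ge\big||\theta_j|-|h_j|\big|=|\theta_j|+|h_j|-2\min(|\theta_j|,|h_j|).$$

Summing and using $\|\hat\theta\|_1\le\|\theta\|_1$ gives $\|h\|_1\le2\sum_j\min(|\theta_j|,|h_j|)$. Since $\Phi h=0$,

$$\|h\|_2\le2w\sum_j\min(|\theta_j|,|h_j|). \tag{3.1}$$

Let $\alpha=p/(2-p)\in(0,1]$, so that $\alpha/p+(1-\alpha)/2=1$. By (3.1) and Hölder's inequality,

$$\|h\|_2\le2w\sum_j|\theta_j|^\alpha|h_j|^{1-\alpha}\le2w\,\|\theta\|_p^\alpha\,\|h\|_2^{1-\alpha}.$$

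(For $p=1$, omit the factors with exponent $0$.) Hence $\|h\|_2\le(2w)^{1/\alpha}\|\theta\|_p$, and $1/\alpha=2/p-1$. QED

## 3.2 Proof of Theorems 1 and 2

Take $k$ from (2.1) and suppose that Z($k$) holds. Using $w\le1$ when $k\le4$, and Theorem 5 when $k>4$, we get

$$w^2\le\frac5{k+1}\le\frac{320\log(192\,m/n)}{n}.$$

Since $\log(192\,m/n)\le5.3\log(em/n)$ and $w\le1$, it follows that

$$4w^2\le7000\,\mu. \tag{3.2}$$

Apply Theorem 6 to $\theta=\Psi^Tx$ and $\hat\theta=\Psi^T\hat x$, noting that $\|\hat\theta-\theta\|_2=\|\hat x-x\|_2$. Together with Theorem 4, this proves Theorem 2. The probability $1-e^{-n/32}$ is positive, so a suitable matrix exists, and Theorem 1 follows. QED

# 4 The Lower Bound

This section is needed only for optimality. The lower bound argument in [4] applies Carl's inequality to a nonconvex ball. Foucart, Pajor, Rauhut and Ullrich [5] pointed out this gap and proved the bound. The required form of Carl's inequality was later established in [8].

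We use the volume method of [5] and Do Ba, Indyk, Price and Woodruff [3], counting overlaps instead of constructing a packing. Recall that $\|\cdot\|_p^p$ is subadditive, and that Hölder's inequality gives

$$\Big(\sum_{j\in J}|h_j|^p\Big)^{1/p}\le|J|^{1/p-1/2}\,\|h\|_2 \tag{4.1}$$

for every set $J$ of coordinates.

## 4.1 Finding a Concentrated Null Vector

**Lemma 4.1** *Let $s,q$ be positive integers with $2sq\le m$ and $(q/4)^s>5^{n/p}$. Every $n\times m$ matrix $\Phi$ has a null vector $h\neq0$ with*

$$\|h\|_2\ge5^{-1/p}(2s)^{1/2-1/p}\|h\|_p .$$

**Proof.** Passing to a matrix with a smaller nullspace, we may assume that $\Phi$ has rank $n$. Choose $2s$ disjoint blocks of $q$ coordinates. Let $U$ consist of the $q^{2s}$ vectors having a single $1$ in each block and zeros elsewhere. Let $B=\{v:\|v\|_p^p\le s/2\}$.

For $u\in U$ we have $u+B\subset5^{1/p}B$. So the sets $\Phi(u+B)$, which have a common volume $V>0$, all lie in a set of volume $5^{n/p}V$. Some point therefore belongs to at least $q^{2s}5^{-n/p}>(4q)^s$ of them.

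Fix one $u$ whose set contains that point. At most $\binom{2s}{s}q^s\le(4q)^s$ members of $U$ differ from $u$ in $s$ or fewer blocks. Hence there are $u'\in U$, differing from $u$ in more than $s$ blocks, and $v,v'\in B$, such that

$$h=(u-u')+(v-v')$$

is a null vector. Subadditivity gives $\|h\|_p^p\le5s$. On a set $J$ of $2s$ coordinates where $u-u'$ equals $\pm1$, it also gives

$$\sum_{j\in J}|h_j|^p\ge2s-\|v-v'\|_p^p\ge s\ge\|h\|_p^p/5 .$$

Thus $h\ne0$, and (4.1) finishes the proof. QED

## 4.2 Proof of Theorem 3

We claim that every $n\times m$ matrix has a null vector $h\ne0$ with

$$\|h\|_2\ge c_p\,\mu^{1/p-1/2}\|h\|_p. \tag{4.2}$$

Put $L=\log(em/n)$, $s=\lceil4n/(pL)\rceil$ and $q=\lfloor m/(2s)\rfloor$. Then $s\le5/(p\mu)\le5n/p$, so $q\ge pm/(10n)-1$. Hence there is $M_p>1$ such that $m/n\ge M_p$ implies $q\ge4(em/n)^{1/2}$. In that case

$$(q/4)^s\ge e^{sL/2}\ge e^{2n/p}>5^{n/p},$$

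and Lemma 4.1 gives (4.2), because $2s\le10/(p\mu)$.

If instead $m/n<M_p$, take a nonzero null vector supported on $n+1$ coordinates. Since $n+1\le2\log(eM_p)/\mu$, (4.1) gives (4.2).

Now run any adaptive scheme on $x=0$, and let $\xi_1,\dots,\xi_n$ be the measurement vectors it selects. Apply (4.2) to the matrix with rows $\xi_i^T\Psi$, and scale $h$ so that $\|h\|_p=R$. By induction on $i$, both objects $\pm\Psi h\in X_{p,m}(R)$ lead to the same $\xi_i$ and to the answer $0$. They receive the same reconstruction, whose error on one of them is at least $\|h\|_2$. QED

# 5 Immediate Extensions

## 5.1 Sparse Vectors and Weak $\ell^p$ Balls

Keep the hypotheses of Theorem 6, and let $\theta^{[N]}$ retain the $N$ largest entries of $\theta$ in absolute value. The sum in (3.1) is at most $\sqrt N\|h\|_2+\|\theta-\theta^{[N]}\|_1$. For $N=\lfloor(4w)^{-2}\rfloor$ the first term can be absorbed on the left, leaving

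$$\|\hat\theta-\theta\|_2\le4w\,\|\theta-\theta^{[N]}\|_1 .$$

Under (3.2), vectors with at most $1/(28000\mu)$ nonzeros are therefore recovered exactly.

Suppose next that $p<1$ and the $j$-th largest entry of $|\theta|$ is at most $Rj^{-1/p}$ for every $j$. Then $\|\theta-\theta^{[N]}\|_1\le R(N+1)^{1-1/p}/(1-p)$. The error is thus at most $R(16w^2)^{1/p-1/2}/(1-p)$, the same rate as before.

## 5.2 Tight Frames

Let $\Psi$ be $m\times m'$ with $\Psi\Psi^T=I$, and let $\Phi$ be $n\times m'$. Section 3.2 used only that $\Psi^T$ preserves Euclidean norms. So Theorem 2 holds with $m'$ in place of $m$ in the definition of $\mu$.

## 5.3 Donoho's CS-Matrices

Theorems 5 and 9 of [4] are phrased for matrices obeying three conditions, CS1–CS3. We have no need of these conditions, but Theorem 6 covers such matrices too. Chained together as in [4], the conditions say that every null vector $h$ and every set $J$ with $|J|<\rho n/\log m$ satisfy

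$$\eta_1\eta_2\sqrt n\,\|h_J\|_2\le\eta_2\sqrt n\,\|\Phi_Jh_J\|_2\le\|\Phi_Jh_J\|_1\le\eta_3^{-1}\sqrt{\log(m/n)}\,\|h_{J^c}\|_1 .$$

Let $J$ index as many of the largest entries of $|h|$ as allowed. Then $\|h_{J^c}\|_2^2\le\|h\|_1^2\log(m)/(\rho n)$, and so $w^2=O(\log(m)/n)$.

Theorem 6 now gives the error bound of [4, Theorem 9]. By Theorem 3, that bound is near-optimal when $m\sim An^\gamma$ with $\gamma>1$. For $\gamma=1$ we assert near-optimality for the random matrices of Theorem 2, but not for every matrix obeying CS1–CS3.

# 6 Nearly All Matrices Obey Condition Z

It remains to prove Theorem 4. Each column $\phi$ of a random sensing matrix is a unit vector satisfying

$$\mathbb E\,e^{\langle a,\phi\rangle}\le e^{\|a\|_2^2/(2n)},\qquad a\in\mathbf R^n. \tag{6.1}$$

For signs, this follows from $\cosh u\le e^{u^2/2}$. For the sphere, write $g\sim N(0,I/n)$ as $g=r\phi$, with $r=\|g\|_2$ independent of $\phi$. Since $\mathbb Er^{2i}\ge(\mathbb Er^2)^i=1$, the even moments of $\langle a,\phi\rangle$ are at most those of $\langle a,g\rangle$. The odd moments vanish, and (6.1) follows by expanding the exponential.

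## 6.1 A Single Test Vector

**Lemma 6.1** *For each fixed $z\in\mathbf R^m$,*

$$P\{\|z\|_2>2\|\Phi z\|_2\}\le e^{-n/16}.$$

**Proof.** We may assume $\|z\|_2=1$. Let $\phi_1,\dots,\phi_m$ be the columns, and for $0\le j\le m$ put

$$S_j=\sum_{i\le j}z_i\phi_i,\qquad\lambda_j=\frac n8\Big(1+\sum_{i\le j}z_i^2\Big)\in\Big[\frac n8,\frac n4\Big].$$

We have $\|S_j\|_2^2=\|S_{j-1}\|_2^2+z_j^2+2z_j\langle S_{j-1},\phi_j\rangle$. Averaging over $\phi_j$ by (6.1),

$$\begin{aligned}\mathbb E\big[e^{-\lambda_j\|S_j\|_2^2}\,\big|\,S_{j-1}\big]&\le\exp\big(-\lambda_jz_j^2-(\lambda_j-2\lambda_j^2z_j^2/n)\|S_{j-1}\|_2^2\big)\\&\le e^{-nz_j^2/8}\cdot e^{-\lambda_{j-1}\|S_{j-1}\|_2^2},\end{aligned}$$

because $\lambda_j\ge n/8$ and $2\lambda_j^2/n\le n/8$. Iterating from $j=m$ down to $j=1$ gives $\mathbb E\,e^{-n\|\Phi z\|_2^2/4}\le e^{-n/8}$. By Markov's inequality, $P\{\|\Phi z\|_2^2<1/4\}\le e^{n/16}e^{-n/8}$. QED

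## 6.2 Proof of Theorem 4

For $0<t\le1/3$,

$$\#T_k\le t^{-k}\sum_{z\in\mathbf Z^m}t^{\|z\|_1}=t^{-k}\Big(1+\frac{2t}{1-t}\Big)^m\le t^{-k}e^{3tm}.$$

Take $t=n/(192m)$. Then $e^{3tm}=e^{n/64}$, and $t^{-k}\le e^{n/64}$ by (2.1). By Lemma 6.1, condition Z($k$) fails with probability at most $e^{n/32}e^{-n/16}=e^{-n/32}$. QED

# 7 Conclusion

## 7.1 Summary

The proof of the main theorem has four steps:

1. a one-sided tail bound for one vector (Lemma 6.1);
2. a count of lattice points by a geometric series (Section 6.2);
3. the variance of a random walk (Theorem 5);
4. Hölder's inequality (Theorem 6).

Proofs by nets or grids contain counterparts of the first two steps. They must then bound the action of $\Phi$ on the difference between a vector and its approximant, which is where upper tail estimates enter. Here a null vector is exactly an average of test vectors, and the only upper bound used is that the columns have length one.

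Compared with [11, 18], the uniform estimate over sparse vectors has been replaced by the one-line count in Section 6.2. Compared with [4, 5], the passage to $p<1$ no longer goes through a null space property, an $\ell^1$ stability lemma and best $N$-term approximation.

## 7.2 Related Ideas

The sampling device is Maurey's [19], and its use with quadratic forms and column norms comes from [18, 11]. Testing on grid points of the $\ell^1$ ball goes back at least to Makovoz [15]. Unbiased random rounding to a lattice was used by Livshyts [12], and subsequently in [13], to avoid operator norm bounds in estimates of the smallest singular value. That work is close in spirit to Theorem 5.

Lemma 6.1 is a lower tail estimate of Johnson–Lindenstrauss type, proved by the usual exponential moment method. The principle that the width alone governs Basis Pursuit is due to Kashin and Temlyakov [10]; compare also [4, Theorem 11]. The first inequality of Section 5.1 is essentially theirs.

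We have not seen elsewhere the reduction of the width bound to condition Z, or the direct passage from the width to every $p$ in Theorem 6. The simplification rests on these two steps.
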